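# Triple Difference Designs with Unobserved Subgroup Selection: A Sharp Threshold for Generic Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A triple difference can show that a policy affects two subgroups differently. Standard results attribute the difference to subgroup status only when the traits driving both subgroup membership and treatment effects are observed. I study panel data in which these traits form a continuous unobserved vector $U$ of dimension $k$, and both state and subgroup may change how every outcome depends on $U$. I assume no anticipation, a never-treated state, overlap, and parallel gaps and no subgroup selection conditional on $U$. Mean outcomes are smooth in $U$. Shocks are additive, independent of $U$ within state and subgroup, and drawn from one of two nonparametric classes. For every pattern of staggered state-level adoption, I determine whether the controlled difference in average treatment effects on the treated is generically identified. With $L$ subgroups, $T_i$ untreated outcome changes in state $i$, and $\kappa=kL/(L-1)$, it is generically identified for state $j$ if and only if $T_j>\kappa$ and $\sum_i(T_i-\kappa)^+>k$, where the sum omits one never-treated state. With two states and two subgroups, this reads $T_j>3k$. The identifying information comes from violations of parallel trends.

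## 1 Introduction

Researchers often use a triple difference to argue that a policy has a larger effect on some people because they belong to a particular subgroup. The usual objection is that members of that subgroup might have been more sensitive to the policy anyway.

Caron (2025) formalizes this objection. She separates the difference in average treatment effects on the treated (DATT) from its controlled version (CDATT), which changes subgroup status while holding the people fixed. She identifies the CDATT when observed covariates account for selection into subgroups, and notes that it may otherwise be unrecoverable. Yet the traits behind the objection, such as ability or attachment to work, are rarely recorded. A panel does not obviously help. As Zhang, Qin and Xu (2026) stress, differencing removes permanent differences in outcomes but leaves differences in treatment responses.

In this paper, I show when a short panel allows the covariates to go unobserved. I impose parallel gaps, no subgroup selection, and overlap conditional on an unobserved type $U$. Parallel gaps must hold before treatment as well as after it. I also require no anticipation, a never-treated state, and additive shocks that can be separated from $U$ within each state-by-subgroup cell.

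The main difficulty is that types have no common scale across cells. If marriage changes wage growth, a married worker and an unmarried worker with the same wage history need not be of the same type. The same problem arises across states, since each state has its own shocks. Pre-treatment outcomes therefore violate the exclusion restrictions usually placed on proxies. However, parallel gaps implies that four units of the same type, taken from two states and two subgroups, have an expected triple difference of zero in every untreated period. I use this implication to decide which units share a type.

First, I characterize the identified set for the CDATT in terms of matchings with no pre-trend in the triple difference. Next, for smooth mean outcomes and a continuous $k$-dimensional type, I give a necessary and sufficient condition on the design for this set to be generically a single point. With two states and two subgroups, exactly $3k+1$ pre-treatment changes are needed. Additional states and subgroups lower the requirement. I also show that if parallel trends holds conditional on $U$ and the comparison subgroup's treatment effect varies with $U$, no number of periods suffices. Finally, under known bounds and a compact class of shock distributions, I construct a confidence set that is valid whether or not the CDATT is identified.

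**Contributions.** This work contributes to the literature on triple differences (Olden and Møen, 2022; Ortiz-Villavicencio and Sant'Anna, 2025) and on causal comparisons between subgroups (Bansak, 2021; Caron, 2025; Xu, Zhao and Ding, 2026; Zhang, Qin and Xu, 2026). The causal comparisons in those papers condition on observed variables. I allow selection on continuous, multidimensional unobservables, without an instrument, an unaffected subgroup, or monotonicity.

It also relates to work on latent confounders. Proxy and measurement-error methods (Hu and Schennach, 2008; Miao, Geng and Tchetgen Tchetgen, 2018; Deaner, 2022) rely on excluded measurements or a known normalization. Panel methods (Callaway and Karami, 2023; Athey and Imbens, 2025; Ishimaru, 2026) use untreated outcomes that depend on the unobservable in the same way in treated and control groups. The closest of these is Ishimaru (2026), who allows multidimensional types in a short panel. His shocks may be nonseparable, which mine may not. In exchange, I need no measurement whose relation to $U$ is shared by any two cells.

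The proofs draw on three existing ideas. The separation of shocks from types adapts Gassiat, Le Corff and Lehéricy (2022). The argument excluding false matches follows the embedding theorems of Sauer, Yorke and Casdagli (1991) and Barański, Gutman and Śpiewak (2020). Lemma 4 is a form of a generic rank theorem of Lovász (1977); see Raz and Wigderson (2019). I prove the versions that I use.

## 2 Notation and framework

There are periods $t=0,\dots,\mathcal T$ with $\mathcal T\ge2$, states $j=0,\dots,J$, and subgroups $s=1,\dots,L$ with $L\ge2$. A "state" may also be a whole treatment cohort. State $j$ is treated from period $g_j\in\{1,\dots,\mathcal T,\infty\}$ onward, and $g_0=\infty$. Its number of untreated outcome changes is
$$T_j=\min(g_j-1,\mathcal T).$$

Each unit belongs to a cell $C=(j,s)$. The set of cells is $\mathcal C$, and each has positive probability. A unit in state $j$ has potential outcomes $Y_t(g,s)$ for $g\in\{g_j,\infty\}$ and every $s$. In cell $(j,s)$ we observe $Y_t=Y_t(g_j,s)$. The data are iid draws of $(C,Y_0,\dots,Y_{\mathcal T})$.

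Write $D=(Y_t-Y_0)_{t=1}^{\mathcal T}$. The level $Y_0$ is unrestricted, so unit fixed effects are allowed and need not be included in the type. The type $U$ is unobserved and, for now, may have any dimension.

**Assumption 1** (No anticipation). $Y_t(g_j,s)=Y_t(\infty,s)$ for $t<g_j$.

**Assumption 2** (Parallel gaps given the type). There are functions $a_{jt}$ and $b_{st}$ such that, for all $j$, $s$ and $t\geq1$,
$$\mathbb E[Y_t(\infty,s)-Y_0(\infty,s)\mid C=(j,s),U]=a_{jt}(U)+b_{st}(U).$$

**Assumption 3** (Subgroup selection on the type). For $t\ge g_j$ and all $s'$,
$$\mathbb E[Y_t(g_j,s')-Y_t(\infty,s')\mid C=(j,s),U]=\tau_{js't}(U)$$
does not depend on $s$.

**Assumption 4** (Overlap). Let $Q_c$ be the distribution of $U$ in cell $c$. For some $\varepsilon>0$, $Q_c\ge\varepsilon Q_{c'}$ for all $c,c'$.

These are versions of the assumptions in Caron (2025), with $U$ in place of observed covariates. Assumption 2 also covers pre-treatment periods. State shocks and subgroup effects may each interact with the type, differently in every period.

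Let $m_c(U)=\mathbb E[D\mid C=c,U]$ be the *mean path* in cell $c$, and let $e=D-m_C(U)$.

**Assumption 5** (Separable shocks). Mean paths are bounded, and $e$ is independent of $U$ given $C$. One of the following, chosen by the researcher, holds in every cell.

- (i) $\mathbb E[\exp(z^\top e)\mid C=c]$ is finite and nonzero for every $z\in\mathbb C^{\mathcal T}$.
- (ii) $e_t=\zeta_t-\zeta_0$ for independent integrable $\zeta_0,\dots,\zeta_{\mathcal T}$. In addition, for each date in $\{0,\dots,\mathcal T\}$, the mean path (set to zero at date 0) is almost surely a function of its changes between the other dates.

The distribution of the shocks is unknown and may differ across cells. Version (i) allows Gaussian shocks with any serial correlation. It also allows every infinitely divisible distribution with an everywhere finite moment generating function (Sato, 1999, Theorem 25.17). Version (ii) allows arbitrary integrable shocks that are independent over time.

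A *structure* is a distribution of types, cells and potential outcomes satisfying Assumptions 1–5. The *identified set* of a parameter consists of its values over all structures that generate the observed distribution. The parameter is *identified* if this set is a single point.

## 3 Difference in average treatment effects on the treated

Fix a treated state $j$, a period $t\ge g_j$, and subgroups $s\ne s'$. Let $c^*=(j,s)$. Under Assumption 3, the two parameters of Caron (2025) are
$$DATT=\mathbb E[\tau_{jst}(U)\mid C=c^*]-\mathbb E[\tau_{js't}(U)\mid C=(j,s')],$$
$$CDATT=\mathbb E[\tau_{jst}(U)-\tau_{js't}(U)\mid C=c^*].$$
The DATT appears to be the less demanding parameter. Under conditional parallel gaps, however, it is typically unidentified.

**Proposition 1.** Under Assumptions 1–5, if $Q_{(j,s)}\ne Q_{(j,s')}$, the identified set of the DATT is $\mathbb R$. This remains true if $U$ is observed.

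All proofs appear in the Appendix. The reason for this result is that the state shock $a_{jt}(U)$ cancels only when both subgroups are averaged over the same types. Ortiz-Villavicencio and Sant'Anna (2025) make a related point about subtracting two covariate-adjusted difference-in-differences estimates.

**Remark.** Proposition 1 of Caron (2025) states that conditional parallel gaps identifies the DATT. Its displayed formulas, which concern degenerate covariates, are unaffected by the result above. The statement for general covariates needs a further assumption.

## 4 Controlled DATT

### 4.1 Interpretation as a matching problem

Consider arrays $\theta=(\theta_{i\sigma r})$ indexed by state $i$, subgroup $\sigma$ and period $r\ge1$. Let $\Theta$ be the linear space of arrays with no untreated triple difference:
$$\theta_{i\sigma r}-\theta_{i\sigma' r}=\theta_{0\sigma r}-\theta_{0\sigma' r}\qquad\text{for all } i,\sigma,\sigma' \text{ and } r\le T_i .$$
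Coordinates with $r>T_i$ are unrestricted. Write $\theta_c\in\mathbb R^{\mathcal T}$ for the path in cell $c$, and define
$$\ell(\theta)=\theta_{jst}-\theta_{js't}-\theta_{0st}+\theta_{0s't}.$$
Assumptions 1–3 give $m_{i\sigma r}=a_{ir}+b_{\sigma r}+1\{r\ge g_i\}\tau_{i\sigma r}$. Hence $m=(m_c)_{c\in\mathcal C}$ satisfies
$$m(U)\in\Theta,\qquad CDATT=\mathbb E[\ell(m(U))\mid C=c^*].\tag{1}$$

Let $P_c$ be the distribution of $m_c(U)$ in cell $c$. A *matching* is a probability measure $\pi$ on $\Theta$ with two properties. Its marginal in cell $c^*$ is $P_{c^*}$. Its marginal $\pi_c$ in every other cell has a density with respect to $P_c$ that is bounded above and away from zero.

**Proposition 2** (Sharp identified set). Under Assumptions 1–5, every $P_c$ is identified, and the identified set of the CDATT is
$$\Big\{\int\ell\,d\pi:\ \pi\text{ is a matching}\Big\}.$$

The data thus reveal which mean paths occur in each cell. What remains unknown is which paths belong to the same type.

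For example, take two states, two subgroups and a scalar type. Suppose a shock equal to $U$ hits the treated state in period 1, the control state in period 2, and subgroup $s$ in period 3. Choose one type from each cell. The three pre-treatment triple differences are
$$u_{1s}-u_{1s'},\qquad u_{0s'}-u_{0s},\qquad u_{1s}-u_{0s}.$$
They vanish only if the four types agree. The researcher does not need to know which shock occurred when, because the matching uses only the paths.

### 4.2 Identification of the CDATT

Fix an integer $k\ge1$. A structure is *regular* if three conditions hold:

- $U\in[0,1]^k$.
- Each $Q_c$ has a density that is bounded above and away from zero.
- $m$ belongs to $\mathcal M$, the space of continuously differentiable maps $[0,1]^k\to\Theta$ with the $C^1$ norm.

Let $\mathcal Q\subset\mathcal M$ be the finite-dimensional space of polynomial maps of degree at most $|\mathcal C|$. A property holds for *generic* $m$ if, for every $m\in\mathcal M$, it holds at $m+q$ for Lebesgue-almost every $q\in\mathcal Q$. This is prevalence in the sense of Hunt, Sauer and Yorke (1992). In particular, a generic property holds on a dense set.

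Assumption 5(i) places no restriction on $m\in\mathcal M$. The restriction in 5(ii) holds for generic $m$ when $\mathcal T>k+1$ (Lemma 3).

Define
$$\kappa=\frac{kL}{L-1},\qquad R=\sum_{i=1}^J(T_i-\kappa)^+ .$$

**Theorem 1** (Threshold for identification). Consider regular structures satisfying Assumptions 1–5. If version 5(ii) is used, let $\mathcal T>k+1$.

- (a) If $T_j>\kappa$ and $R>k$, the CDATT is identified for generic $m$. So is the distribution of $\tau_{jst}(U)-\tau_{js't}(U)$ in cell $c^*$. The generic condition involves only the untreated coordinates of $m$.
- (b) If $T_j<\kappa$ or $R<k$, then for generic $m$ the identified set contains an open interval around the true CDATT. Every point of that interval is attained by a regular structure with the same $k$.
- (c) In the remaining cases, the CDATT is not identified on a nonempty open subset of $\mathcal M$.

Thus the CDATT is generically identified if and only if $T_j>\kappa$ and $R>k$. With two states and two subgroups, the condition is $T_j\ge3k+1$.

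The condition can be understood by counting. Each state $i\ge1$ adds $(L-1)T_i$ equations and $kL$ unknown type coordinates, for a surplus of $(L-1)(T_i-\kappa)$. State 0 adds $kL$ unknowns, and fixing the type in cell $c^*$ removes $k$. The states with a positive surplus must therefore supply more than $k(L-1)$ spare equations, and state $j$ must be one of them. The proof shows that this count also rules out matches that are correct in some cells and wrong in others.

**Remark.** In part (a), only the true structure must be regular. Competing structures may have types of any dimension and mean paths that are not smooth. The researcher therefore does not need to know $k$ to compute the identified set. Because the generic condition does not involve treatment effects, part (a) covers the null hypothesis $\tau_{jst}=\tau_{js't}$. It also covers $\tau_{js't}=0$, in which case the CDATT is the average treatment effect on the treated for subgroup $s$.

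The restriction to generic $m$ cannot be dropped, and the next result gives an economically important exception.

**Proposition 3** (Parallel trends prevents identification). Suppose Assumptions 1–5 hold and $a_{ir}(U)-a_{0r}(U)$ is almost surely constant for every $i$ and $r$. Then the identified set of the CDATT contains $\mathbb E[\tau_{jst}(U)\mid C=c^*]-x$ for every $x$ strictly between the essential infimum and supremum of $\tau_{js't}(U)$.

The hypothesis holds whenever trends are parallel across states conditional on $U$, and the conclusion holds for any number of periods. State shocks that load on the type invalidate difference-in-differences. The same shocks leave a common mark on both subgroups, which is what allows their types to be compared.

## 5 Estimation and inference

Since identification can fail, inference should not presume it. In this section, suppose that $\varepsilon$ and a bound $\|m\|\le \bar M$ are known. Suppose also that the shock distributions lie in a known weakly compact set $\mathcal N$ of mean-zero distributions satisfying Assumption 5(i). One example is the set of centered Gaussians with covariance bounded by a given constant.

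A *candidate* consists of shock distributions $N_c\in\mathcal N$ and probability measures $\mu_c$ on $\{\theta\in\Theta:\|\theta\|\le\bar M\}$ with $\mu_c\ge\varepsilon\mu_{c'}$ for all $c,c'$. Its *value* is $\int\ell\,d\mu_{c^*}$. It predicts that $D$ in cell $c$ is distributed as $\theta_c+e$, with $\theta\sim\mu_c$ and $e\sim N_c$ independent.

Let $\Delta_c$ be the $L^2$ distance, under the standard Gaussian measure on $\mathbb R^{\mathcal T}$, between the predicted and empirical characteristic functions in cell $c$. With $n_c$ observations in cell $c$, let $CS_\alpha$ be the set of values of candidates satisfying
$$\Delta_c\le\frac{1+\sqrt{2\log(|\mathcal C|/\alpha)}}{\sqrt{n_c}}\quad\text{in every nonempty cell.}$$
Let $\widehat{CDATT}$ be the value of any candidate that minimizes $\max_c\Delta_c$.

**Proposition 4.** Under Assumptions 1–4, 5(i) and the conditions of this section, $CS_\alpha$ contains the CDATT with probability at least $1-\alpha$ at every sample size. If the CDATT is identified, then almost surely $\widehat{CDATT}\to CDATT$ and $CS_\alpha$ is eventually contained in every neighborhood of the CDATT.

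## 6 Application to design

Table 1 evaluates the condition in Theorem 1 when all treated states adopt together and there is one post-treatment period.

**Table 1: Fewest pre-treatment changes needed for generic identification**

| Treated states | Control states | Subgroups | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|---|---|
| 1 | 1 | 2 | 4 | 7 | 10 |
| 1 | 1 | 4 | 3 | 5 | 8 |
| 3 | 5 | 2 | 3 | 5 | 7 |
| 3 | 5 | 4 | 2 | 3 | 5 |

The last row has the layout of Gruber (1994), as re-analyzed by Caron (2025). That study uses repeated cross-sections, so Theorem 1 does not apply to its data. A panel with the same layout and a scalar type would need three pre-treatment waves.

## 7 Conclusion

I have shown that a short panel can separate the causal effect of subgroup status from selection on unobserved traits. Under Assumptions 1–5, with smooth mean paths and a continuous $k$-dimensional type, two inequalities in the adoption dates and the number of subgroups decide whether this is generically possible.

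The results require a time-invariant type and additive shocks that are independent of it within cells. I do not establish a rate of convergence or an efficient algorithm. Proposition 3 suggests that precision will be low when state shocks depend only weakly on the type.

## Appendix A: Proofs

### A.1 Identified sets

**Proof of Proposition 1.** Choose a bounded function $f$ whose means under $Q_{(j,s)}$ and $Q_{(j,s')}$ differ. For units in state $j$, add $\lambda f(U)$ to $Y_t(\infty,\sigma)$ for every $\sigma$. Observed outcomes and $U$ do not change. The assumptions continue to hold, with $a_{jt}+\lambda f$ and $\tau_{j\sigma t}-\lambda f$. The DATT changes by $\lambda\int f\,d(Q_{(j,s')}-Q_{(j,s)})$, which can be any real number. ∎

**Proof of Proposition 2.**

*Step 1: $P_c$ is identified.* Suppose two structures generate the same distribution of $D$ in cell $c$. Let $M$ and $\tilde M$ be their mean paths, with characteristic functions $\Phi$ and $\tilde\Phi$. Both functions are entire and of exponential type.

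It suffices to show that $\Phi/\tilde\Phi$ extends to an entire function without zeros. For real $\xi$, Hadamard's factorization theorem then gives $\Phi(z\xi)=\beta_0e^{\beta_1 z}\tilde\Phi(z\xi)$. Evaluating at zero gives $\beta_0=1$. The equality $\mathbb EM=\mathbb E\tilde M$ gives $\beta_1=0$. Hence $\Phi=\tilde\Phi$.

Under 5(i), $\Phi/\tilde\Phi$ is a ratio of the characteristic functions of the shocks, which are entire and have no zeros.

Under 5(ii), set $M_0=0$ and $\xi_0=-\sum_{r\ge1}\xi_r$, and regard $\Phi$ as a function on $\{\xi\in\mathbb C^{\mathcal T+1}:\sum_r\xi_r=0\}$. For real $\xi$ near zero,
$$\log(\Phi/\tilde\Phi)(\xi)=\sum_{r=0}^{\mathcal T}\gamma_r(\xi_r),$$
where $\gamma_r$ is the log ratio of the characteristic functions of $\tilde\zeta_r$ and $\zeta_r$. Each $\gamma_r$ is $C^1$.

Take distinct dates $r,r',r''$. Applying $\partial_r-\partial_{r'}$ shows that $\gamma_r'(\xi_r)-\gamma_{r'}'(\xi_{r'})$ is analytic. Varying $\xi_r$ and $\xi_{r''}$ alone shows that $\gamma_r'$ is analytic near zero. Therefore
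$$K:=(\partial_r-\partial_{r''})(\partial_r-\partial_{r'})\log(\Phi/\tilde\Phi)=\gamma_r''(\xi_r)$$
near zero. The function $K$ is holomorphic on the connected open set $\Omega=\{\Phi\tilde\Phi\ne0\}$. By the identity theorem, its derivatives along the hyperplanes $\{\xi_r=z\}$ vanish throughout $\Omega$.

The function $\Phi$ does not vanish identically on any such hyperplane. To see this, fix a point $\xi^\circ$ in it, and let $\xi$ range over real vectors with $\xi_r=0$. By 5(ii), $\exp(\mathrm i\,\xi^{\circ\top}M)$ is a nowhere vanishing function of the changes in $M$ between dates other than $r$. So $\xi\mapsto\Phi(\xi^\circ+\xi)$ is the Fourier transform of a nonzero complex measure. The same holds for $\tilde\Phi$.

Each hyperplane therefore meets $\Omega$ in the complement of a proper analytic subset, which is nonempty and connected. It follows that $K$ is an entire function of $\xi_r$ alone. Hence every $\gamma_r$ extends to an entire function, and $\Phi=\exp(\sum_r\gamma_r)\tilde\Phi$ everywhere.

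*Step 2: structures give matchings.* For any structure generating the data, let $\pi$ be the distribution of $m(U)$ in cell $c^*$. Assumption 4 makes $\pi$ a matching, and (1) gives $CDATT=\int\ell\,d\pi$.

*Step 3: matchings give structures.* First, any bounded $\Theta$-valued map $m$ is generated by potential outcomes satisfying Assumptions 1–3. Set $b_{\sigma r}=m_{0\sigma r}$. For $r\le T_i$, set $a_{ir}=m_{i\sigma r}-m_{0\sigma r}$, which does not depend on $\sigma$. For $r>T_i$, set $a_{ir}=0$ and $\tau_{i\sigma r}=m_{i\sigma r}-m_{0\sigma r}$. For a unit in state $i$, let all date-0 potential outcomes equal $Y_0$, and define
$$Y_r(g,\sigma)=Y_0+a_{ir}(U)+b_{\sigma r}(U)+1\{r\ge g\}\tau_{i\sigma r}(U)+e_r .$$

Given a matching $\pi$, take $U=\theta$, let $m$ be the identity, and set
$$Q_c(d\theta)=\frac{dP_c}{d\pi_c}(\theta_c)\,\pi(d\theta).$$
Assumption 4 holds, and the mean path in cell $c$ has distribution $P_c$. Keep the original cell probabilities and shock distributions. Draw $Y_0$ from its observed distribution given $(C,D)$. This structure reproduces the data, and its CDATT is $\int\ell\,d\pi$. ∎

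**Proof of Proposition 3.** Let $U\sim Q_{c^*}$. Choose an independent $U'$ whose density with respect to $Q_{c^*}$ is bounded above and away from zero, with $\mathbb E\tau_{js't}(U')=x$. Such a distribution is obtained by mixing $Q_{c^*}$ with its conditional distribution on an upper or lower level set of $\tau_{js't}$.

Set $\theta_c=m_c(U')$ in the cells of subgroup $s'$, and $\theta_c=m_c(U)$ elsewhere. Untreated differences between states are constants, so $\theta\in\Theta$ and its distribution is a matching. Moreover, $\ell(\theta)=\tau_{jst}(U)-\tau_{js't}(U')$. Apply Proposition 2. ∎

### A.2 Four lemmas

**Lemma 1.** Let $Z$ be a subset of an $n$-dimensional cube or sphere, and let $q$ range over a finite-dimensional vector space. Let $\Psi(z,q)=\Psi_0(z)+\Psi_1(z)q$, where $\Psi_0$ and the matrix $\Psi_1$ are Lipschitz in $z$. Suppose that $\Psi_1(z)$ has rank greater than $n$ for every $z\in Z$. Then, for almost every $q$, no $z\in Z$ solves $\Psi(z,q)=0$.

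*Proof.* Let $Z_N$ be the set of $z\in Z$ at which the $(n+1)$th largest singular value of $\Psi_1(z)$ is at least $1/N$. Cover $Z_N$ by $O(\eta^{-n})$ balls of radius $\eta$ with centers in $Z_N$.

If $\|q\|\le N$ and there is a solution in the ball centered at $z$, then $\|\Psi(z,q)\|=O(\eta)$. Such $q$ form a set of volume $O(\eta^{n+1})$, uniformly in $z$. The total volume is $O(\eta)$. Let $\eta\to0$, and take the union over integers $N$. ∎

For a nonempty set of cells $B$, let $\Theta_B$ be the projection of $\Theta$ onto those cells. Define
$$\nu(B)=|B|\mathcal T-\dim\Theta_B,\qquad h(B)=\nu(B)-k(|B|-1).$$
Thus $\nu(B)$ counts the independent restrictions that involve only cells in $B$.

**Lemma 2.**

- (i) If $R\le k$, then $h(B)\le0$ for all $B$. If $R<k$, the inequality is strict whenever $|B|\ge2$.
- (ii) Suppose $R>k$. Let $A=\{i:T_i>\kappa\}$ and $F=A\times\{1,\dots,L\}$. Then $0\in A$, and every partition $\mathcal P$ of $F$ into two or more blocks satisfies $\sum_{B\in\mathcal P}h(B)<h(F)$.

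*Proof.* Let $n_i$ be the number of cells of $B$ in state $i$. Put $A_n=\{i:n_i\ge n\}$ and $I_r=\{i\in A_1:T_i\ge r\}$.

In period $r$, the untreated cells form an additive state-by-subgroup array. We may freely choose its values on the cells of $B$ in a state of $I_r$ with largest $n_i$, and on one cell in each other state. The number of restrictions in that period is therefore at most
$$\sum_{i\in I_r}(n_i-1)-\max_{i\in I_r}(n_i-1)=\sum_{n=2}^L(|A_n\cap I_r|-1)^+,$$
and is zero if $I_r$ is empty. Write $\sum'$ for a sum over those $n\ge2$ with $A_n\neq\emptyset$. Summing over $r$ gives
$$\nu(B)\le{\sum}'\Big(\sum_{i\in A_n}T_i-\max_{i\in A_n}T_i\Big).$$

Also, $|B|=\sum_{n\ge1}|A_n|$ and $(L-1)(|A_1|-1)\ge\sum'(|A_n|-1)$. These give
$$k(|B|-1)\ge{\sum}'\big(k+\kappa(|A_n|-1)\big).$$
Consequently,
$$h(B)\le{\sum}'f(A_n),\qquad f(H):=\sum_{i\in H}(T_i-\kappa)-\max_{i\in H}(T_i-\kappa)-k.\tag{2}$$
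Every step is an equality when $B$ consists of whole states. Since $T_0$ is maximal,
$$f(H)\le\sum_{i\in H\setminus\{0\}}(T_i-\kappa)^+-k\le R-k.\tag{3}$$

For (i), if some $n_i\ge2$, then (2) and (3) give $h(B)\le R-k$. Otherwise $\nu(B)=0$, so $h(B)=-k(|B|-1)$.

For (ii), $A$ is nonempty and so contains 0. Hence $f(A)=R-k$ and $h(F)=(L-1)(R-k)$. List as $H_1,\dots,H_N$, with multiplicity, the nonempty sets $A_n$ with $n\ge2$ that arise from the blocks of $\mathcal P$. A state that meets $p$ blocks appears in $L-p\le L-1$ of these sets.

If $N\ge L$, then (3) gives
$$\sum_l f(H_l)\le(L-1)R-Nk<h(F).$$

If $N\le L-1$, then $\sum_lf(H_l)\le N(R-k)\le h(F)$. The function $f$ is strictly increasing on nonempty subsets of $A$. Equality therefore requires $N=L-1$ and $H_l=A$ for every $l$. In that case each state meets only one block, and some block meets every state. So $\mathcal P$ has one block, a contradiction. ∎

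**Lemma 3.**

- (i) Suppose $T_j>\kappa$ and $R>k$, and let $F$ be as in Lemma 2. For generic $m$, almost every $u$ has the following property:
$$u_{c^*}=u\ \text{ and }\ (m_c(u_c))_{c\in F}\in\Theta_F\quad\Longrightarrow\quad u_c=u\text{ for all }c\in F.\tag{4}$$
- (ii) If $\mathcal T>k+1$, the restriction on mean paths in Assumption 5(ii) holds in regular structures for generic $m$.

*Proof.* (i) A counterexample to (4) partitions $F$ into $p\ge2$ blocks according to the value of $u_c$. Fix such a partition, fix $u$, and let $B^*$ be the block containing $c^*$. Put $W=\bigoplus_B\Theta_B$, which contains $\Theta_F$. By Lemma 2,
$$\dim(W/\Theta_F)=\nu(F)-\sum_B\nu(B)=k(p-1)+h(F)-\sum_Bh(B)>k(p-1).$$

Let $Z$ be the set of tuples $(z_B)$ of distinct points with $z_{B^*}=u$. It lies in a cube of dimension $k(p-1)$. Define
$$\Psi(z,q)=\big((m+q)_B(z_B)\big)_B \bmod \Theta_F .$$
By polynomial interpolation, $q\in\mathcal Q$ can take arbitrary values in $\Theta$ at $p$ distinct points. The linear part of $\Psi$ is therefore onto $W/\Theta_F$. By Lemma 1, almost every $q$ admits no counterexample with this partition and this $u$.

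There are finitely many partitions. The set of pairs $(u,q)$ admitting a counterexample is a projection of a $\sigma$-compact set, so it is measurable. Fubini's theorem completes the proof.

(ii) Fix a cell $c$ and a date. Let $\Gamma$ map a path to its changes between the other dates. Then $\Gamma$ has rank $\mathcal T-1>k$, and $\Theta_{\{c\}}=\mathbb R^{\mathcal T}$. Apply Lemma 1 to
$$\Gamma\big[(m+q)_c(z)-(m+q)_c(u)\big],\qquad z\ne u,$$
and then apply Fubini's theorem. For generic $m$, the map $\Gamma m_c$ is injective on a $\sigma$-compact set of full measure. Its inverse there is Borel, so $m_c(U)$ is almost surely a function of $\Gamma m_c(U)$. ∎

**Lemma 4.** Let $V$ be a subspace of a finite-dimensional space $W=\bigoplus_{B\in\mathcal P}W_B$. For $\mathcal S\subseteq\mathcal P$, let $n(\mathcal S)$ be the dimension of the space of functionals $\omega=(\omega_B)$ that vanish on $V$ and have $\omega_B=0$ for $B\notin\mathcal S$. Suppose that
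$$n(\mathcal S)\le k(|\mathcal S|-1)\quad\text{for all nonempty }\mathcal S.\tag{5}$$
Fix a block $B^*$. Then there is a linear map $d:\mathbb R^k\to V$ such that
$$\Lambda_d:(v_B)_B\mapsto(d_Bv_B)_B \bmod V$$
maps $\{v\in(\mathbb R^k)^{\mathcal P}:v_{B^*}=0\}$ onto $W/V$.

*Proof.* Constant tuples lie in the kernel of $\Lambda_d$, so we may ignore the constraint $v_{B^*}=0$. If $\Lambda_d$ is not onto, some $\omega\ne0$ vanishes on $V$ and has $\omega_Bd_B=0$ for every $B$. Choose such an $\omega$ with minimal support $\mathcal S$.

Consider the functionals $\theta\mapsto\omega_B(\theta_B)$ on $V$, for $B\in\mathcal S$. They sum to zero. Suppose they satisfy a linear relation with coefficients $\lambda_B$, and fix $B_1\in\mathcal S$. Then $((\lambda_B-\lambda_{B_1})\omega_B)_B$ has the same two properties as $\omega$ and has smaller support. It must be zero, so $\lambda$ is constant. The functionals therefore span a space of dimension $|\mathcal S|-1$.

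For each $\mathcal S$, let $Z$ be the set of unit vectors $\omega$ that vanish on $V$, are supported on $\mathcal S$, and have this spanning property. If nonempty, it lies in a sphere of dimension $n(\mathcal S)-1$. For $\omega\in Z$, the linear map $d\mapsto(\omega_Bd_B)_B$ has rank $k(|\mathcal S|-1)>n(\mathcal S)-1$. By Lemma 1, almost every $d$ admits no such $\omega$ for any $\mathcal S$. ∎

### A.3 Proof of Theorem 1

**Part (a).** Let $m$ satisfy the conclusion of Lemma 3(i). Treated coordinates are unrestricted in $\Theta_F$, so this condition involves only untreated coordinates. Choose a $\sigma$-compact set $G$ of full measure on which (4) holds.

The map $m_{c^*}$ is injective on $G$. Indeed, if $m_{c^*}(u)=m_{c^*}(u')$, apply (4) to the tuple with $u$ in cell $c^*$ and $u'$ elsewhere. The inverse on $m_{c^*}(G)$ is Borel and carries $P_{c^*}$ to $Q_{c^*}$.

Let $\pi$ be any matching. For $\pi$-almost every $\theta$, each $\theta_c$ lies in $m_c([0,1]^k)$, and $\theta_{c^*}=m_{c^*}(u)$ for a unique $u\in G$. By (4), $\theta_F=m_F(u)$. Thus $\theta_F$ has the same distribution under $\pi$ as $m_F(U)$ has in cell $c^*$.

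States $0$ and $j$ belong to $A$, so $\ell$ depends only on $\theta_F$. Every matching therefore gives $\ell$ the same distribution. Since $\ell(m(U))=\tau_{jst}(U)-\tau_{js't}(U)$ in every structure, Steps 1 and 2 of the proof of Proposition 2 give both claims.

**A partition for parts (b) and (c).** I construct a partition $\mathcal P$ of $\mathcal C$ for which (5) holds with $W_B=\Theta_B$ and $V=\Theta$.

If $R\le k$, use the partition into single cells. Then $n(\mathcal S)=\nu(\mathcal S)$, and Lemma 2(i) gives (5). The inequality is strict for $|\mathcal S|\ge2$ when $R<k$.

If $T_j\le\kappa$, make each cell of state $j$ a block, and put all other cells in one block $B^\circ$. A family that omits $B^\circ$, or consists of $B^\circ$ alone, has $n(\mathcal S)=0$. Now suppose $\mathcal S$ consists of $B^\circ$ and $p\ge1$ cells of state $j$. The restrictions equate the gaps among those cells with the gaps in state 0, in periods $1,\dots,T_j$. Since $p\le L$,
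$$n(\mathcal S)=(p-1)T_j\le(p-1)\kappa\le kp=k(|\mathcal S|-1).$$
Again, (5) is strict for $|\mathcal S|\ge2$ when $T_j<\kappa$.

In both partitions, $B^*=\{c^*\}$ and $\{(j,s')\}$ are blocks. Let $\theta^\circ$ equal $-1$ in coordinate $(j,s',t)$ and zero elsewhere. Then $\theta^\circ\in\Theta$, $\theta^\circ_{B^*}=0$ and $\ell(\theta^\circ)=1$.

**Part (b).** Choose a partition for which (5) is strict when $|\mathcal S|\ge2$, and replace $V$ by $\Theta\cap\ker\ell$. This raises each $n(\mathcal S)$ by at most one, so (5) still holds for $|\mathcal S|\ge2$.

It also holds for a single block $B$. At least one of the free coordinates $(j,s,t)$ and $(j,s',t)$ lies outside $B$, and it can be adjusted to make $\ell=0$. So $V$ projects onto $\Theta_B$, and $n(\{B\})=0$.

By Lemma 4, $\Lambda_d$ is onto $W/V$ for some $d$. The formula for $\Lambda_d$ on $\{v_{B^*}=0\}$ makes sense for every linear $d:\mathbb R^k\to\Theta$, and it is linear in $d$. Surjectivity therefore fails only on a proper algebraic set. Let $u^\circ$ be the center of the cube. The derivative of $q\in\mathcal Q$ at $u^\circ$ can be any such $d$. Hence, for generic $m$, the map $\Lambda_d$ is onto when $d$ is the derivative of $m$ at $u^\circ$. Let $H$ be a linear right inverse.

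For $u$ near $u^\circ$ and small $x\in W/V$, set
$$\Psi(u,x)=\big(m_B(u+(Hx)_B)\big)_B-m(u)\ \bmod V.$$
Then $\Psi(u,0)=0$, and $\partial_x\Psi(u^\circ,0)$ is the identity. The implicit function theorem gives a $C^1$ solution $x(u,y)$ of $\Psi(u,x)=y$ near $(u^\circ,0)$, with $x(u,0)=0$.

Take a nonzero smooth function $\psi\ge0$ supported in a sufficiently small interior ball around $u^\circ$. On that ball, define
$$\phi_B(u)=u+\big(Hx(u,\eta\psi(u)\theta^\circ \bmod V)\big)_B ,$$
and set $\phi_B(u)=u$ elsewhere. As $\eta\to0$, each $\phi_B$ converges to the identity in $C^1$. For small $|\eta|$ it is therefore a diffeomorphism of the cube. The map $\phi_{B^*}$ is the identity.

Put $\tilde m(u)=(m_B(\phi_B(u)))_B$. By construction, $\tilde m-m-\eta\psi\theta^\circ$ takes values in $V$. Hence $\tilde m\in\mathcal M$ and $\ell(\tilde m)=\ell(m)+\eta\psi$.

In each cell $c\in B$, define the new type $\tilde U=\phi_B^{-1}(U)$. Its density is bounded above and away from zero, and $\tilde m_c(\tilde U)=m_c(U)$. The construction of potential outcomes in Step 3 of Proposition 2 gives a regular structure with the same observed distribution. Its CDATT is
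$$CDATT+\eta\,\mathbb E[\psi(U)\mid C=c^*].$$
The expectation is positive, and $\eta$ can be any sufficiently small real number.

**Part (c).** Here $R=k$ or $T_j=\kappa$, so one of the two partitions satisfies (5) with $V=\Theta$. Take $d$ from Lemma 4, and let $H$ be a right inverse of $\Lambda_d$.

Choose distinct interior points $z_B$. Using smooth cutoff functions, choose $m^\circ\in\mathcal M$ such that
$$m^\circ(u)=d(u-z_B)+1\{B=B^*\}\theta^\circ\quad\text{near each }z_B .$$
On a small fixed product of closed balls around zero in $\mathbb R^k\times(W/\Theta)$, define
$$\Psi_m(v,x)=\big(m_B(z_B+v+(Hx)_B)\big)_B\ \bmod\Theta .$$
Since $\theta^\circ_{B^*}=0$ and $dv\in\Theta$, we have $\Psi_{m^\circ}(v,x)=x$.

For $m$ near $m^\circ$, the map $(v,x)\mapsto x-\Psi_m(v,x)$ is small in $C^1$. The contraction mapping theorem gives a solution $x_m(v)$ of $\Psi_m(v,x)=0$, and this solution is also small in $C^1$. On the corresponding ball $O$ around $z_{B^*}$, define
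$$\phi_B(z_{B^*}+v)=z_B+v+(Hx_m(v))_B .$$
These maps are $C^1$-close to translations, so they are bi-Lipschitz. Again, $\phi_{B^*}$ is the identity.

Set $\tilde m=(m_B\circ\phi_B)_B$ on $O$, and $\tilde m=m$ elsewhere. Then $\tilde m$ takes values in $\Theta$. When $m=m^\circ$, we have $\tilde m=m-\theta^\circ$ on $O$. So, for every $m$ in some open neighborhood of $m^\circ$, we have $\ell(\tilde m)\le\ell(m)-1/2$ on $O$.

Let $\pi$ be the equal mixture of the distributions of $m(U)$ and $\tilde m(U)$, with $U\sim Q_{c^*}$. Its marginal in cell $c^*$ is $P_{c^*}$, and $\pi_c\ge\varepsilon P_c/2$ for every $c$. Each $\pi_c$ is also at most a constant multiple of $P_c$. This is because $\phi_B(U)$ has a bounded density on the event $U\in O$, while the density of $Q_c$ is bounded below. Thus $\pi$ is a matching with $\int\ell\,d\pi<CDATT$. By Proposition 2, the CDATT is not identified.

Finally, generic properties hold on dense sets and are preserved by finite intersections. Together with Lemma 3(ii), parts (b) and (c) therefore rule out generic identification whenever the condition in (a) fails. ∎

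### A.4 Proof of Proposition 4

The true structure defines a candidate, with $\mu_c$ the distribution of $m(U)$ in cell $c$. Condition on the cell counts. For this candidate, $\mathbb E\Delta_c^2\le1/n_c$, and changing one observation changes $\Delta_c$ by at most $2/n_c$. As in Gretton et al. (2012), McDiarmid's inequality gives
$$P(\Delta_c>n_c^{-1/2}+x)\le\exp(-n_cx^2/2).$$
A union bound over cells proves coverage.

The set of candidates is weakly compact, since the inequalities $\mu_c\ge\varepsilon\mu_{c'}$ are preserved under weak limits. A candidate's value is continuous in this topology. Its predicted characteristic functions are continuous in $L^2$ by dominated convergence. Almost surely, every $n_c\to\infty$ and the empirical characteristic functions converge in $L^2$ to the true ones.

On that event, take any sequence of minimizing candidates, or of candidates accepted by $CS_\alpha$, along sample sizes tending to infinity. Along it, $\max_c\Delta_c\to0$. Every limit point therefore predicts the true distribution of $D$ in every cell. By the construction in Step 3 of Proposition 2, its value lies in the identified set. If that set is a single point, compactness implies that the values converge to the CDATT. ∎
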